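# An optimal complexity solver for banded Sylvester equations without spectral separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a solver of linear complexity for generalized Sylvester equations with $n\times n$ coefficient matrices of fixed bandwidth, and for their analogues in any fixed dimension $d\ge2$. The matrices may be nonnormal, with complex or interlacing spectra. We assume only that, with the coefficients scaled to norm at most one, a bound $\kappa$ on the inverse of the operator is known. A randomized setup costs $n\log^{O(1)}(n\kappa/\epsilon)$ operations and succeeds with probability at least $1-1/n$. After it, the solution for any right-hand side of norm at most one is found to accuracy $\epsilon$ in $Cn^d$ operations on words of $O(\log(n\kappa/\epsilon))$ bits, where $C$ depends only on $d$ and the bandwidth. This covers all nonsingular banded ultraspherical discretizations of equations of splitting rank two, including those of odd order. For the Poisson, heat and transport equations on a $d$-cube with zero Dirichlet or inflow conditions, the total running time is linear in the size of the output at every tolerance. The constant $C$ is very large, so the result concerns complexity and not practical speed.

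## 1. Introduction

A tensor product discretization of the Poisson equation $u_{xx}+u_{yy}=f$ on a square, with $n$ unknowns in each direction, is a generalized Sylvester equation

$$A_1XN_2^\top+N_1XA_2^\top=F. \tag{1.1}$$

The same holds for the Helmholtz, heat, transport, wave and Schrödinger equations, and for every operator of splitting rank two (Townsend & Olver, 2015). The ultraspherical spectral (US) method with basis recombination makes the four coefficient matrices banded, so a residual of (1.1) costs $O(n^2)$ operations. We ask whether the solution can be had at the same cost.

The Bartels–Stewart algorithm (Bartels & Stewart, 1972) and nested dissection (George, 1973) take $O(n^3)$ operations. Fast matrix multiplication lowers the exponent to that of matrix multiplication (Demmel et al., 2007). Marching solves separable five-point schemes in $O(n^2)$ exact operations, but it amplifies rounding errors exponentially, and stabilizing it brings back a logarithm (Bank & Rose, 1977; Bank, 1977).

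Faster stable methods exploit ellipticity. Fortunato & Townsend (2020) solve a spectral discretization of the Poisson equation in $O(n^2\log n\log(1/\epsilon))$ operations by the alternating direction implicit (ADI) method, and Knook et al. (2024) extend this to $hp$ finite elements. Other approaches use multigrid (Beuchler, 2002), compressed Schur complements (Gillman & Martinsson, 2014) or low-rank updates (Kressner et al., 2019; Massei et al., 2022). In all of them the cost per unknown grows as the tolerance decreases. Qin (2025) combines ADI with the US method and argues that, for a smooth solution and a fixed tolerance, the number of iterations is independent of $n$. That solver needs nearly real and disjoint spectra. Its author singles out odd-order equations as a case in which it may not improve on Bartels–Stewart.

No choice of shifts removes the need for separation. Let $T$ be tridiagonal with zero diagonal and unit off-diagonals. The equation $TX-X(T-e_ne_n^\top)=e_ne_n^\top$ is solved by the identity matrix. The two spectra consist of the numbers $2\cos\frac{i\pi}{n+1}$ and $2\cos\frac{2i\pi}{2n+1}$, $1\le i\le n$, so the condition number is only $O(n^3)$. Yet the $k$th ADI iterate from a zero start has rank at most $k$ (Benner et al., 2009), so its error is at least one for every $k<n$.

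We show that optimal complexity needs none of these hypotheses. Let the bandwidth be fixed, let the coefficients have norm at most one, and let $\kappa$ be a known bound on the inverse of the operator. Theorem 1 solves (1.1), and its $d$-dimensional analogue, in $Cn^d$ operations on words of $O(\log(n\kappa/\epsilon))$ bits. The constant does not depend on the tolerance, the conditioning or the right-hand side. A randomized setup is needed, whose cost is of lower order whenever $\log(\kappa/\epsilon)$ is at most a small fixed power of $n$. For integer coefficients and inverses of polynomial size, Theorem 2 removes this restriction on $\epsilon$.

The method is nested dissection. Ordinarily a box of side $m$ costs at least as much as its volume $m^d$. We show that values on a few faces of the box can be obtained from sources on a few faces in $m^{d-0.02}\log^{O(1)}m$ operations, however high the precision. The costs of the levels then form a convergent series. A small random perturbation makes all boxes well enough conditioned.

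Several ingredients are borrowed. Computing a few solution values from a sparse right-hand side by separation of variables goes back to Banegas (1978). Factoring eigenvector matrices into Cauchy matrices is the divide-and-conquer method for Hermitian matrices (Cuppen, 1981; Gu & Eisenstat, 1995; Ou & Xia, 2022). Regularizing a nonnormal eigenproblem by noise is pseudospectral shattering (Banks et al., 2023; Shah et al., 2024). The perturbations used there destroy the structure needed for dissection, so we use others and analyse them with the averaging arguments of Aizenman & Molchanov (1993) and Minami (1996).

Section 2 fixes the problem and the cost model. Section 3 describes the algorithm and proves the main theorem from a proposition on face-to-face solves, which is proved in Section 4. Section 5 treats arbitrary tolerances and three model equations.

We write $\|\cdot\|$ for the Euclidean norm of a vector or array and for the induced operator norm. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on the dimension and the bandwidth.

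## 2. Ultraspherical spectral method

The US method (Olver & Townsend, 2013) represents the $\ell$th derivative by an operator $\mathcal D_\ell$ from Chebyshev coefficients to ultraspherical $C^{(\ell)}$ coefficients. Operators $\mathcal S_0,\mathcal S_1,\dots$ convert between consecutive bases. All of these are banded, as is multiplication by a polynomial. As in Qin (2025), we impose boundary conditions through a banded recombination operator $\mathcal T$. For zero Dirichlet conditions its columns are the coefficients of $T_i-T_{i+2}$.

An ordinary differential operator with polynomial coefficients thus becomes an $n\times n$ matrix whose bandwidth is independent of $n$. A sum of two tensor products of such operators gives (1.1), which is the case $d=2$ of

$$\mathcal LX=F,\qquad \mathcal L=\sum_{k=1}^d N_1\otimes\cdots\otimes N_{k-1}\otimes A_k\otimes N_{k+1}\otimes\cdots\otimes N_d. \tag{2.1}$$

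Here $X$ and $F$ are arrays with $n^d$ entries. Until Section 5 we use only the following.

**Assumption 1.** The integers $d\ge2$ and $w\ge1$ are fixed, and $n\ge2$. The matrices $A_k,N_k\in\mathbb C^{n\times n}$ have norm at most one, and their $(i,j)$ entries vanish for $|i-j|>w$. A number $\kappa\ge1$ with $\|\mathcal L^{-1}\|\le\kappa$ is given.

Neither $A_k$ nor $N_k$ has to be invertible. For a tolerance $0<\epsilon<1$ put

$$b=\lceil\log_2(n\kappa/\epsilon)\rceil .$$

An *operation* is an addition, subtraction, multiplication, integer division, comparison or memory access on words of $\Theta(b)$ bits. The setup may also draw random bits. A *$p$-bit operation* is an arithmetic operation or comparison on complex fixed-point numbers with $O(p)$ binary digits on each side of the point. For $p\ge b$ it costs $O((p/b)^2)$ operations, and all extra precision below is charged at this rate. Evaluating a residual of (2.1) takes $\Theta(n^d)$ operations.

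## 3. Nested dissection method

We may assume $w\le n$. Choose $J$ with $w2^J\le n<w2^{J+1}$ and cut $\{1,\dots,n\}$ into $2^J$ consecutive blocks with lengths between $w$ and $2w$. The coefficient matrices are then block tridiagonal.

The blocks are the *intervals* of level 0. Joining neighbours in pairs gives the intervals of levels $1,\dots,J$. Let $\partial I$ be the union of the first and last blocks of $I$. Put $s(I)=I$ on level 0, and $s(I)=\partial I'\cup\partial I''$ if $I$ has children $I',I''$. Then $\partial I\subset s(I)$ and $|s(I)|\le8w$.

By *noise of size $\gamma$* we mean a random number $\xi$ that is uniform on the square $[-\gamma,\gamma]+\mathrm i[-\gamma,\gamma]$. For every $\zeta\in\mathbb C$,

$$\Pr(|\xi-\zeta|\le t)\le(t/\gamma)^2,\qquad \mathbb E|\xi-\zeta|^{-a}\le4\gamma^{-a}\quad(0<a\le\tfrac32). \tag{3.1}$$

Fix a direction $k$ and drop it from the notation. Define matrices indexed by $I\times I$ recursively by

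$$A_I=A_I^\circ+S_I^A,\qquad N_I=N_I^\circ+S_I^N. \tag{3.2}$$

Here $A_I^\circ=A_{I'}\oplus A_{I''}$, and $A_I^\circ=0$ on level 0. To form $S_I^A$, take the entries of $A$ in $I\times I$ that do not lie in the diagonal block of a child, round them to within $\gamma$, and add independent noise of size $\gamma$ at every position of $s(I)\times s(I)$. Thus $S_I^A$ is supported on $s(I)\times s(I)$. The matrices $N_I^\circ$ and $S_I^N$ are defined in the same way. Finally, draw one more noise variable $\sigma$ of size $\gamma$ and, in direction $k=1$ only, replace every $S_I^A$ by $S_I^A+\sigma S_I^N$.

A *box* $\tau=I_1\times\cdots\times I_d$ of level $j$ is a product of intervals of level $j$. Let $\mathcal L_\tau$ be formed as in (2.1) from the matrices $A_{k,I_k}$ and $N_{k,I_k}$. The operator $\widetilde{\mathcal L}$ of the largest box differs from $\mathcal L$ by $O((J+1)\gamma)$. We take $\gamma=2^{-C_1b}$ with $C_1$ so large that this difference is at most $\epsilon/(4\kappa^2)$. Then

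$$\|\widetilde{\mathcal L}^{-1}\|\le2\kappa,\qquad \|\widetilde{\mathcal L}^{-1}-\mathcal L^{-1}\|\le\epsilon/2. \tag{3.3}$$

The *skeleton* $s(\tau)$ consists of the points of $\tau$ with $i_k\in s(I_k)$ for some $k$. It is a union of $O(1)$ faces, and $s(\tau)\cap\tau'\subset s(\tau')$ for each of the $2^d$ children $\tau'$. On level 0 it is the whole box. For $j\ge1$, expanding (3.2) gives

$$\mathcal L_\tau=\mathcal L_\tau^\circ+\mathcal E_\tau,\qquad \mathcal L_\tau^\circ=\bigoplus_{\tau'}\mathcal L_{\tau'} .$$

The operator $\mathcal E_\tau$ is a sum of $O(1)$ Kronecker products, each with at least one factor $S^A$ or $S^N$. Its nonzero rows and columns therefore lie in $s(\tau)$. Every factor has $O(2^j)$ nonzero entries, so $\mathcal E_\tau$ can be applied with $O(2^{j(d-1)})$ multiplications and additions. Both $\mathcal L_\tau$ and $\mathcal E_\tau$ have norm $O(1)$.

Let $\mathcal G_\tau$ be the submatrix of $\mathcal L_\tau^{-1}$ with rows and columns in $s(\tau)$. Arrays on a skeleton are extended by zero when necessary.

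**Algorithm 1** (solution of (2.1)).

1. For each box of level 0, set $y_\tau=\mathcal G_\tau F|_\tau$.
2. For $j=1,\dots,J$ and each box of level $j$, collect the values of the children's $y_{\tau'}$ on $s(\tau)$ into $y^\circ$. Set $y_\tau=y^\circ-\mathcal G_\tau\mathcal E_\tau y^\circ$.
3. Set $g_\tau=0$ for the largest box. For $j=J,\dots,1$ and each box of level $j$, set $x_\tau=y_\tau+\mathcal G_\tau g_\tau$. Pass $g_{\tau'}=(g_\tau-\mathcal E_\tau x_\tau)|_{\tau'}$ to each child.
4. On each box of level 0, return $\widehat X|_\tau=y_\tau+\mathcal G_\tau g_\tau$.

### 3.1. Estimates for the subproblems

The inverse of a banded matrix can be exponentially large on an open set of shifts, as a Jordan block shows. The noise in (3.2) prevents this because it connects the two ends of every interval.

**Lemma 1.** Let $Z_I=Z_I^\circ+S_I$ be built as in (3.2), where each $S_I$ is a fixed matrix supported on $s(I)\times s(I)$ plus independent noise of size $\gamma\le1$ at all those positions. Suppose that $\|S_I\|\le R$ always, with $R\ge1$. If $I$ has level $j$, then

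$$\mathbb E\,\|Z_I^{-1}\|^{1/(2j+1)}\le CR\,2^j/\gamma .$$

*Proof.* Let $K$ range over the intervals contained in $I$. The inverse $G_K=Z_K^{-1}$ exists almost surely, because $\det Z_K$ is a nonzero polynomial in the diagonal noise. Let $E_K$ consist of the columns of the identity indexed by $s(K)$, and put

$$\Theta=\max\{1,\ \max_K\|E_K^\top G_KE_K\|\}.$$

For $x,y\in s(K)$, regard $(G_K)_{xy}$ as a function of the noise $\xi$ at position $(y,x)$ of $S_K$. By Cramer's rule it is either zero or $1/(\xi-\zeta)$, with $\zeta$ independent of $\xi$. There are $O(2^j)$ such entries, so (3.1) gives $\mathbb E\Theta\le C2^j/\gamma$.

Let $K$ have level $i\ge1$. Drop the subscript and put $G^\circ=(Z^\circ)^{-1}$. The identities $G=G^\circ-G^\circ SG=G^\circ-GSG^\circ$ and the support of $S$ give

$$\|GE\|\le(1+R\Theta)\|G^\circ E\|,\qquad \|E^\top G\|\le(1+R\Theta)\|E^\top G^\circ\|,$$

$$\|G\|\le\|G^\circ\|+R\,\|GE\|\,\|E^\top G^\circ\| .$$

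Since $s(K)\cap K'\subset s(K')$ for each child $K'$, we have $\|G^\circ E\|\le\max_{K'}\|G_{K'}E_{K'}\|$, and likewise for rows. On level 0 all three norms are at most $\Theta$. By induction, $\|GE\|$ and $\|E^\top G\|$ are at most $\Theta(2R\Theta)^i$, and $\|G\|\le\Theta(2R\Theta)^{2i}$. Hence $\|G_I\|^{1/(2j+1)}\le2R\Theta$. ∎

Put $M_{k,I}=N_{k,I}^{-1}A_{k,I}$, and let $\mathcal M_\tau$ be the Kronecker sum of $M_{1,I_1},\dots,M_{d,I_d}$. Then

$$\mathcal L_\tau=(N_{1,I_1}\otimes\cdots\otimes N_{d,I_d})\,\mathcal M_\tau . \tag{3.4}$$

**Lemma 2.** Let $B_j=C_2(j+1)^2b$ with $C_2$ sufficiently large. With probability at least $1-1/(2n)$, all intervals and boxes of every level $j$ satisfy

$$\|N_{k,I}^{-1}\|,\ \|\mathcal M_\tau^{-1}\|,\ \|\mathcal L_\tau^{-1}\|\le2^{B_j}. \tag{3.5}$$

*Proof.* We impose three events, each of probability at least $1-1/(6n)$. Union bounds cost powers of $n$, which are absorbed in $2^{O(b)}$.

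First, Lemma 1 and Markov's inequality give $\|N_I^{-1}\|\le2^{O((j+1)b)}$ for all intervals and directions. Hence $\|M_I\|\le R_j$ with $R_j=2^{O((j+1)b)}$.

Second, condition on the matrices $N_I$ and omit the shift $\sigma$ for the moment. We have $(z-M_I)^{-1}=(zN_I-A_I)^{-1}N_I$, and Lemma 1 applies to $zN_I-A_I$ with $R=C(1+|z|)$. Fubini's theorem and Markov's inequality give, for all intervals,

$$\int_{|z|\le R_j+2}\|(z-M_I)^{-1}\|^{1/(2j+1)}\,\mathrm d^2z\le2^{O((j+1)b)} .$$

The integrand is subharmonic off the spectrum. At a point $z$ whose distance from the spectrum is $\delta\le1$, the mean value inequality therefore yields

$$\|(z-M_I)^{-1}\|\le\bigl(2^{O((j+1)b)}\delta^{-2}\bigr)^{2j+1}. \tag{3.6}$$

The shift adds $\sigma$ times the identity to every $M_{1,I}$, so it preserves (3.6).

Third, the operators $\mathcal M_\tau$ have $(J+1)n^d$ eigenvalues in total, and the shift moves each by $\sigma$. By (3.1), all of them have modulus at least $(d+1)\delta$ for some $\delta=2^{-O(b)}$.

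Let $\Gamma_k$ bound the union of the discs of radius $\delta$ about the eigenvalues of $M_{k,I_k}$. Its length is at most $2\pi n\delta$. When each $z_k$ lies on or inside $\Gamma_k$, we have $|z_1+\dots+z_d|\ge\delta$. Thus

$$\mathcal M_\tau^{-1}=\frac1{(2\pi\mathrm i)^d}\oint_{\Gamma_1}\!\!\cdots\oint_{\Gamma_d}\frac{\bigotimes_k(z_k-M_{k,I_k})^{-1}}{z_1+\dots+z_d}\,\mathrm dz_d\cdots\mathrm dz_1 .$$

By (3.6) this has norm $2^{O((j+1)^2b)}$. The bound for $\mathcal L_\tau^{-1}$ follows from (3.4). ∎

### 3.2. Optimal complexity

The ratio $B_j/b$ depends on the size of the box but not on $n$. Large boxes need more precision than small ones, and the following saving pays for it.

**Proposition 1.** Suppose that (3.5) holds. There is a randomized setup that costs $nb^{O(1)}$ operations and, with probability at least $1-1/(2n)$, has the following outcome. For every box $\tau$ of level $j$ and every $g$ on $s(\tau)$ with $\|g\|\le2^{2B_j}$, the array $\mathcal G_\tau g$ can be computed with error at most $2^{-3B_j}$ in $O\bigl((j+1)^9\,2^{j(d-0.02)}\bigr)$ operations.

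**Theorem 1.** Let Assumption 1 hold and let $0<\epsilon<1$. There is a randomized setup, independent of $F$, that costs $O(nb^{c_0})$ operations and succeeds with probability at least $1-1/n$. Here $c_0$ is an absolute constant. After a successful setup, for every $F$ with $\|F\|\le1$, Algorithm 1 returns $\widehat X$ with

$$\|\widehat X-\mathcal L^{-1}F\|\le\epsilon$$

in at most $Cn^d$ operations, where $C$ depends only on $d$ and $w$. In particular, the total cost is $O(n^d)$ whenever $b\le n^{(d-1)/c_0}$.

*Proof.* Assume the outcomes of Lemma 2 and Proposition 1. On level $j$ we use Proposition 1 for $\mathcal G_\tau$ and $B_j$-bit operations for everything else. There are $2^{d(J-j)}$ boxes on that level, so the cost is at most

$$C\sum_{j=0}^J2^{d(J-j)}(j+1)^9\,2^{j(d-0.02)}\le Cn^d\sum_{j\ge0}(j+1)^9\,2^{-0.02j}=O(n^d).$$

It remains to bound the error. Along the way we check that the arguments of $\mathcal G_\tau$ are small enough for Proposition 1. We take $C_2$ as large as needed.

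*Steps 1 and 2.* Let $e_\tau$ be the error committed in forming $y_\tau$ from $F|_\tau$ or from the computed $y^\circ$. It is supported on $s(\tau)$, and $\|e_\tau\|\le2^{-2B_j}$. Extend the computed $y_\tau$ to an array $Y_\tau$ on the whole box by

$$Y_\tau=\mathcal L_\tau^{-1}F|_\tau+e_\tau\quad(j=0),\qquad Y_\tau=Y^\circ-\mathcal L_\tau^{-1}\mathcal E_\tau Y^\circ+e_\tau\quad(j\ge1),$$

where $Y^\circ=\bigoplus Y_{\tau'}$. These arrays are used only in the analysis. For $j\ge1$,

$$\mathcal L_\tau Y_\tau=\mathcal L_\tau^\circ Y^\circ+\mathcal L_\tau e_\tau . \tag{3.7}$$

There are at most $2n^d$ boxes, so summing (3.7) gives

$$\|\mathcal L_\tau Y_\tau-F|_\tau\|\le Cn^d2^{-2B_0}\le1. \tag{3.8}$$

Hence $\|Y_\tau\|\le2^{B_j+1}$, and the argument $\mathcal E y^\circ$ on the next level is admissible.

*Steps 3 and 4.* With the computed $g_\tau$, put $X_\tau=Y_\tau+\mathcal L_\tau^{-1}g_\tau$. For the largest box, (3.3) and (3.8) show that $X_\tau$ is within $C\kappa n^d2^{-2B_0}$ of $\widetilde{\mathcal L}^{-1}F$. For a box of level $j\ge1$, the computed sources satisfy

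$$\bigoplus g_{\tau'}=g_\tau-\mathcal E_\tau X_\tau+e'_\tau,\qquad \|e_\tau'\|\le2^{-2B_{j-1}} .$$

This error includes the rounding to the precision of level $j-1$. By (3.7),

$$\mathcal L_\tau^\circ X_\tau=\mathcal L_\tau Y_\tau+g_\tau-\mathcal E_\tau X_\tau=\mathcal L_\tau^\circ\bigoplus X_{\tau'}+\mathcal L_\tau e_\tau-e_\tau' .$$

So (3.5) gives $\|\bigoplus X_{\tau'}-X_\tau\|\le C2^{-B_{j-1}}\le C2^{-B_0}$.

On every level, the arrays $X_\tau$ therefore assemble to within $C\kappa n^d2^{-B_0}\le\epsilon/4$ of $\widetilde{\mathcal L}^{-1}F$. In particular, $g_\tau=\mathcal L_\tau X_\tau-\mathcal L_\tau Y_\tau$ has norm $O(\kappa)$ and is admissible. Step 4 returns the arrays $X_\tau$ of level 0 with total error at most $\epsilon/4$. Now (3.3) completes the proof. ∎

## 4. Implementation details

This section proves Proposition 1.

### 4.1. Cauchy sums

Let $p\ge\log_2(2m)$ be an integer. Consider a sum of at most $m$ terms,

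$$\phi(z)=\sum_i\frac{q_i}{z-x_i},\qquad |q_i|,|x_i|\le2^p,$$

on the set $\Omega=\{z:\ |z|\le2^p,\ \min_i|z-x_i|\ge2^{-p}\}$. We call the $x_i$ *sources*. Changing the data by $2^{-Cp}$ changes $\phi$ on $\Omega$ by less than $2^{-2p}$, so we may take all data to have $O(p)$ bits.

The first lemma is a simple form of the fast multipole method (Greengard & Rokhlin, 1987). For a square $U$, let $c_U$ be its centre, $r_U$ its side, and $\Delta_U$ the disc $|z-c_U|\le r_U$.

**Lemma 3.** With $O(mp^3)$ $p$-bit operations one can build a quadtree of depth $O(p)$ with $O(mp)$ squares, and mark a set of leaves covering $\Omega$, with the following properties. Each marked leaf $U$ carries a polynomial of degree $O(p)$ that is within $2^{-p}$ of $\phi$ on $\Delta_U$. All sources are at least $2r_U$ from $c_U$, and every point of $U$ is within $6r_U$ of a source.

*Proof.* Start from the square of side $2^{p+1}$ centred at 0. Put $\mathcal N(U)=\{i:|x_i-c_U|<2r_U\}$. Split $U$ if $\mathcal N(U)\ne\emptyset$ and $r_U\ge2^{-p-1}$, and mark the leaves with $\mathcal N(U)=\emptyset$.

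An unmarked leaf has side $2^{-p-2}$ and lies within distance less than $2^{-p}$ of a source, so it misses $\Omega$. Each source belongs to $\mathcal N(U)$ for $O(1)$ squares of each size, which bounds the size of the tree. The last assertion holds because the parent of $U$ was split.

For every square we approximate the sum over $i\notin\mathcal N(U)$ by a polynomial in $\zeta=(z-c_U)/r_U$. A child $U'$ satisfies $\mathcal N(U')\subset\mathcal N(U)$ and $\Delta_{U'}\subset\Delta_U$. It inherits the polynomial of $U$ through the substitution $\zeta=\zeta'/2+(\pm1\pm\mathrm i)/4$. It then adds the Taylor polynomials of degree $5p$ of the terms with $i\in\mathcal N(U)\setminus\mathcal N(U')$.

These series have first term at most $2^{2p+1}$ and ratio at most $1/2$, so the total truncation error is at most $2^{-2p}$. Each substitution costs $O(p^2)$ and does not increase the sum of the moduli of the coefficients. Rounding errors therefore only add up, and $O(p)$ bits suffice. ∎

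This is useless for small boxes, where $p$ exceeds $m$. Fast polynomial arithmetic has an operation count independent of $p$ (Gerasoulis, 1988), but clustered sources can make it lose on the order of $mp$ bits. Expanding about the nearest source avoids that loss.

**Lemma 4.** The values of $\phi$ at any $m$ points of $\Omega$ can be computed to within $2^{-p}$ with $O(m^{1.98})$ $p$-bit operations. The constant is independent of $p$.

*Proof.* If $p\le m^{1/4}$, apply Lemma 3 with $p+1$, locate each point in the tree and evaluate its polynomial. This costs $O(m^{7/4})$.

Now let $p>m^{1/4}$. Let $\nu$ be the largest power of two with $\nu^8\le m$, and put $k=\nu^2$. Then $m^{1/4}/4\le k<p$. Split the sources into $\lceil m/k\rceil$ groups of at most $k$. It suffices to treat one group in $O(mk^{0.91})$ steps, since the total is then $O(m^2k^{-0.09})=O(m^{1.98})$.

Merge equal sources in the group. Build their Voronoi diagram and a slab structure for point location (Preparata & Shamos, 1985). This takes $O(k^4)$ steps, and a nearest source to any point can then be found in $O(\log k)$ steps. All tests are signs of polynomials of bounded degree in the data, so they are exact with $O(p)$ bits. For each source, also sort the group by distance from it.

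For an evaluation point $z$, find a nearest source $x$. Call $x_i$ *near* if $|x_i-x|\le|z-x|$, and *far* otherwise. A binary search finds this partition. The source $x$ and the partition divide the evaluation points into at most $k^2$ classes.

In one class, let $r_-$ be a difference $x_i-x$ of largest modulus among the near sources, and $r_+$ one of smallest modulus among the far sources. Empty sums, and a near sum consisting of $x$ alone, need no treatment. Otherwise,

$$\sum_{\rm near}\frac{q_i}{z-x_i}=\frac1{z-x}\sum_{\rm near}\frac{q_i}{1-a_i\zeta},\qquad a_i=\frac{x_i-x}{r_-},\quad \zeta=\frac{r_-}{z-x},$$

$$\sum_{\rm far}\frac{q_i}{z-x_i}=\sum_{\rm far}\frac{q_i/(x-x_i)}{1-a_i\zeta},\qquad a_i=\frac{r_+}{x_i-x},\quad \zeta=\frac{z-x}{r_+}.$$

In both sums $|a_i|,|\zeta|\le1$ and the weights are at most $2^{O(p)}$. Because $x$ is nearest to $z$, we have $|z-x|\le|z-x_i|$ and $|x_i-x|\le2|z-x_i|$. Hence $|1-a_i\zeta|\ge1/2$ in both sums.

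Each sum is therefore a quotient of polynomials in $\zeta$ of degree at most $k$. Their coefficients have size at most $2^{O(p)}$, and the denominator has modulus at least $2^{-k}\ge2^{-p}$ at the points of the class. Adding one term at a time gives the coefficients in $O(k^2)$ steps and amplifies errors by $2^{O(p)}$. It remains to evaluate these polynomials in the unit disc with absolute error $2^{-Cp}$.

For this we use the method of Borodin & Munro (1971). Apart from its term of degree $k$, such a polynomial is

$$\sum_{a=0}^{\nu-1}\zeta^{\nu a}\sum_{l=0}^{\nu-1}c_{\nu a+l}\,\zeta^l .$$

The inner sums at $\nu$ points form a product of two $\nu\times\nu$ matrices. Round their entries to $O(p)$ bits and multiply them exactly by the algorithm of Strassen (1969). This takes $O(\nu^{\log_27})$ steps on $O(p)$-bit numbers. Horner's rule gives the outer sums.

There are at most $m/\nu+k^2$ such batches. The group thus costs $O(k^4+m\log k+m\nu^{\log_27-1})=O(mk^{0.91})$. ∎

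### 4.2. Eigenvector transforms

An *update tree* of order $m$ and height $h\ge1$ is a rooted tree with leaves $1,\dots,m$ and at most $h$ internal nodes on each path from the root. A leaf carries a scalar $M_i=a_i$. An internal node $t$ has one or more children and carries vectors $u_t,v_t$ indexed by the $m_t$ leaves below it. It defines

$$M_t^\circ=\bigoplus_{c\text{ child of }t}M_c,\qquad M_t=M_t^\circ+u_tv_t^\top .$$

The tree represents the matrix $M$ at its root. Summing over internal nodes, $\sum_tm_t\le hm$.

**Lemma 5.** Let $B\ge\log_2(2mh)$ and $P\ge h^2B$ be integers. Suppose that $|a_i|,\|u_t\|,\|v_t\|\le2^B$, and that these data are available to $O(hP)$ bits. With probability at least $1-2^{-B}$, a computation with $mP^{O(1)}$ bit operations produces a representation of a matrix $V$ and a diagonal matrix $\Lambda$ such that

$$\|V\Lambda V^{-1}-M\|\le2^{-B},\qquad \|V\|,\|V^{-1}\|\le2^{O(hB)} .$$

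The representation gives $\Lambda$ to $O(P)$ bits. The product of $V$, $V^{-1}$ or either transpose with any vector of norm at most $2^P$ can then be computed to within $2^{-P}$ with $O(hm^{1.98})$ $P$-bit operations.

*Proof.* Add independent noise of size $\gamma'=2^{-5B}$ to every $a_i$ and every entry of $u_t$ and $v_t$. This changes $M$ by at most $2^{-B}$. We keep the same notation for the perturbed tree, whose matrices have norm at most $R=2^{O(B)}$. The matrices $V$ and $\Lambda$ will diagonalize its root exactly. Only the leading bits of the noise are ever generated.

*Resolvents.* Fix $z$ and a node. Put $G=(z-M_t)^{-1}$, $G^\circ=(z-M_t^\circ)^{-1}$ and $y^\top=v^\top G^\circ$. Almost surely,

$$G=G^\circ+\frac{G^\circ u\,y^\top}{1-y^\top u}.$$

If $y_l$ is an entry of largest modulus, then $\|y\|/|1-y^\top u|\le\sqrt m/|\zeta-u_l|$ with $\zeta$ independent of $u_l$. By (3.1), $\mathbb E\|G\|\le2^{O(B)}\mathbb E\|G^\circ\|$. The norm of $G^\circ$ is at most the sum of the norms of its blocks, so induction gives

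$$\mathbb E\|(z-H)^{-1}\|\le2^{O(hB)},\qquad H\in\{M_t,M_t^\circ\}. \tag{4.1}$$

*Gaps.* Let $G=(z-H)^{-1}$ and condition on everything except the $a_i$. A principal minor of $G$ with indices $i_1,\dots,i_k$ equals the complementary minor of $z-H$ divided by $\det(z-H)$. Deleting the indices one at a time writes it as $\prod_l(\zeta_l-a_{i_l})^{-1}$, where $\zeta_l$ does not depend on $a_{i_1},\dots,a_{i_l}$. Integrating over $a_{i_1},a_{i_2},\dots$ in this order and using (3.1), we find that its $L^{3/2}$ norm is at most $(3/\gamma')^k$.

Let $r>0$ satisfy $\theta=3mr/\gamma'\le1$, and consider

$$\psi(\omega)=\frac{\det(z+r\omega-H)}{\det(z-H)}=\sum_k\psi_k\omega^k .$$

The coefficient $\psi_k$ is $r^k$ times the sum of the principal minors of $G$ of order $k$. Its $L^{3/2}$ norm is thus at most $\theta^k/k!$.

Suppose that $H$ has two eigenvalues, counted with multiplicity, within $r$ of $z$. Then $\psi$ has zeros $\omega_1,\omega_2$ in the unit disc, and its second divided difference satisfies

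$$1\le\frac1{|\omega_1\omega_2|}=|\psi[0,\omega_1,\omega_2]|\le\sum_{k\ge2}(k-1)|\psi_k| .$$

The last sum has $L^{3/2}$ norm at most $\theta^2$, so this event has probability at most $\theta^3$. Cover $|z|\le R$ by $O(R^2/r^2)$ discs of radius $r/2$. The probability that two eigenvalues are within $r/2$ of each other is then $O(R^2m^3r/\gamma'^3)$. We take $r=2^{-CB}$ with $C$ large.

*Projectors and weights.* When the gaps exceed $r/2$, average the contour formula for a spectral projector $\Pi$ of $H$ over circles of radius less than $r/2$. This gives

$$\|\Pi\|\le\frac1{\pi r}\int_{|z|\le R+1}\|(z-H)^{-1}\|\,\mathrm d^2z,$$

which is controlled by (4.1) and Markov's inequality.

Let $\mu_i$ and $\Pi_i$ be the eigenvalues and projectors of $M_t^\circ$, and put $\rho_i=v_t^\top\Pi_iu_t$. Write $\Pi_i=xy^\top$, so that $\|x\|\|y\|\ge1$. The noise in $u_t$ is independent of $M_t^\circ$, so $\Pr(|y^\top u_t|\le\delta\|y\|)\le m\delta^2/\gamma'^2$. The same holds for $v_t^\top x$.

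A union bound now gives a number $Q=2^{O(hB)}$, $Q\ge m$, for which the following holds at all nodes with probability at least $1-2^{-B}$. The norms of $u_t$, $v_t$, $M_t$, $M_t^\circ$ and all their spectral projectors are at most $Q$. The eigenvalue gaps of both matrices are at least $1/Q$, and $1/Q\le|\rho_i|\le Q$. We assume this from now on.

*Factorization.* We have $\det(z-M_t)=f(z)\det(z-M_t^\circ)$, where

$$f(z)=1-\sum_i\frac{\rho_i}{z-\mu_i}.$$

No $\rho_i$ vanishes, so the eigenvalues $\lambda_k$ of $M_t$ are the zeros of $f$. If $\mu_i$ is the pole nearest to $\lambda_k$, the other poles are at least $1/(2Q)$ away. Then $f(\lambda_k)=0$ gives $|\rho_i|/|\lambda_k-\mu_i|\le3Q^3$, so $|\lambda_k-\mu_i|\ge1/(3Q^4)$.

The right and left eigenvectors are $x_k=(\lambda_k-M_t^\circ)^{-1}u_t$ and $y_k^\top=v_t^\top(\lambda_k-M_t^\circ)^{-1}$. They satisfy $v_t^\top x_k=y_k^\top u_t=1$, so their norms lie between $1/Q$ and $Q^{O(1)}$. Also $y_k^\top x_k=f'(\lambda_k)$, so the projector bound gives $|f'(\lambda_k)|\ge Q^{-3}$. The matrix $V_t$ with columns $x_k$ and its inverse therefore have norm at most $Q^{O(1)}$, with an exponent that does not depend on the node.

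Put $V_i=1$ at the leaves, $V^\circ=\bigoplus_cV_c$, $\alpha=(V^\circ)^{-1}u_t$ and $\beta=(V^\circ)^\top v_t$. Then $\rho_i=\alpha_i\beta_i$ and

$$V_t=V^\circ C_t,\qquad (C_t)_{ik}=\frac{\alpha_i}{\lambda_k-\mu_i},\qquad (C_t^{-1})_{ki}=\frac{\beta_i}{f'(\lambda_k)(\lambda_k-\mu_i)} . \tag{4.2}$$

Replace $Q$ by a fixed power, so that it also bounds $\|\alpha\|$, $\|\beta\|$, $\|C_t^{\pm1}\|$, $|f'(\lambda_k)|^{\pm1}$ and $|\lambda_k-\mu_i|^{-1}$.

The representation consists of $\alpha,\beta,\lambda_k,f'(\lambda_k)$ at every node, to $O(P)$ bits. By (4.2), $V$ is a product of at most $h$ block diagonal matrices, and each nontrivial block is applied by one Cauchy sum. Errors grow by at most $Q^{O(h)}=2^{O(P)}$. Lemma 4 gives the stated cost, since $\sum_tm_t^{1.98}\le hm^{1.98}$.

*Computing the representation.* We find the zeros of $f$ from local polynomial approximations, in the manner of Moroz (2021). We use the fact that all zeros of a nonzero polynomial of degree at most $p$, with $p$-bit Gaussian integer coefficients, can be found to within $2^{-p}$ in $p^{O(1)}$ bit operations (Pan, 2002).

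Suppose that the data below $t$ are known to within $\eta\le Q^{-Ch}$, with $C$ large. Applying the factors (4.2) by Lemma 3 gives $\alpha$, $\beta$ and $\rho$ to within $Q^{O(h)}\eta$. Apply Lemma 3 to the computed poles and weights, with $2^{-p}\le\eta$, and retain the marked leaves with $r_U\ge1/(12Q)$. Their discs stay at least $1/(12Q)$ from the computed poles. So we obtain polynomials $f_U$ with

$$|f_U-f|\le\eta'=Q^{O(h)}\eta\quad\text{on }\Delta_U .$$

Every $\lambda_k$ is at least $1/(2Q)$ from the computed poles, and hence lies in a retained leaf.

The partial fraction expansion

$$\frac1{f(z)}=1+\sum_k\frac1{f'(\lambda_k)(z-\lambda_k)}$$

shows that $|f(z)|\le\eta'$ is possible only within $2Q^2\eta'$ of an eigenvalue. Every zero of $f_U$ in $\Delta_U$ is therefore that close to an eigenvalue. Conversely, if $\lambda_k\in U$, Rouché's theorem gives a zero of $f_U$ within $3Q^2\eta'$ of $\lambda_k$.

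Compute the zeros of each $f_U$ to within $\eta$ and keep those with $|z-c_U|\le0.8r_U$. Distinct eigenvalues are at least $1/Q$ apart, so repeats can be removed by sorting on a grid. This gives every $\lambda_k$ once, to within $Q^{O(h)}\eta$. By Cauchy's estimate, evaluating $f_U'$ gives $f'(\lambda_k)$ with an error of the same order.

Over $h$ levels the error grows by $Q^{O(h^2)}$, so $O(P+h^3B)=O(hP)$ bits suffice throughout. Each node costs $m_tP^{O(1)}$ bit operations, and summing over the nodes finishes the proof. ∎

### 4.3. Face-to-face solves

*Proof of Proposition 1.* We first write $M_I=N_I^{-1}A_I$ as an update tree. Put $M_I^\circ=M_{I'}\oplus M_{I''}$, with $M_I^\circ=0$ on level 0. By (3.2),

$$M_I=M_I^\circ+\sum_{x\in s(I)}(N_I^{-1}e_x)\;e_x^\top\bigl(S_I^A-S_I^NM_I^\circ\bigr).$$

For $I$ of level $j$ this is an update tree of height $h=8w(j+1)$ with zero leaves. By (3.5) its vectors have norm at most $2^{O(B_j)}$.

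These vectors are computed upwards from level 0. Let $E$ consist of the columns $e_x$, $x\in s(I)$. For $j\ge1$,

$$N_I^{-1}=(\mathrm{Id}-N_I^{-1}S_I^N)(N_I^\circ)^{-1}, \tag{4.3}$$

$$N_I^{-1}E=(N_I^\circ)^{-1}E\,\bigl(\mathrm{Id}+E^\top S_I^N(N_I^\circ)^{-1}E\bigr)^{-1}.$$

The last inverse has order at most $8w$ and equals $\mathrm{Id}-E^\top S_I^NN_I^{-1}E$, so its norm is at most $2^{O(B_j)}$. One level thus amplifies errors by at most $2^{O((j+1)B_j)}$. Since $j\le J\le b$, all trees can be formed to $b^{O(1)}$ bits in $nb^{O(1)}$ operations. With the matrices $N_K^{-1}E_K$ stored, (4.3) also applies $N_I^{-1}$ to a vector in $O((j+1)2^j)$ steps.

For each interval and direction, apply Lemma 5 with $B=C_3B_j$ and $P=C_4h^2B$, where $C_3$ and $C_4$ are large. Then $P=O((j+1)^4b)$. There are at most $2dn$ trees, so this costs $nb^{O(1)}$ operations and fails with probability at most $2dn\,2^{-B_0}\le1/(2n)$. This completes the setup.

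Now fix a box of level $j$, and put $m=2w2^j$. Write $V_k$ and $\Lambda_k=\operatorname{diag}(\lambda_{k,i})$ for the factors in direction $k$, and $W_k=V_k^{-1}N_{k,I_k}^{-1}$. The Kronecker sum of the matrices $V_k\Lambda_kV_k^{-1}$ is within $d2^{-B}$ of $\mathcal M_\tau$. Its inverse therefore has norm at most $2^{B_j+1}$, and so

$$|\lambda_{1,i_1}+\dots+\lambda_{d,i_d}|\ge2^{-B_j-1}. \tag{4.4}$$

By (3.4) and (3.5), for large $C_3$ the operator

$$\Bigl(\bigotimes_kV_k\Bigr)\operatorname{diag}\Bigl(\frac1{\lambda_{1,i_1}+\dots+\lambda_{d,i_d}}\Bigr)\Bigl(\bigotimes_kW_k\Bigr) \tag{4.5}$$

is within $2^{-6B_j}$ of $\mathcal L_\tau^{-1}$. The skeleton has $O(1)$ faces. It therefore suffices to apply (4.5) to an array supported on one face $\{i_k=x\}$ and to evaluate the result on one face $\{i_l=y\}$.

The right factor of (4.5) turns the input into a product $\alpha(i_k)\,\hat g$. Here $\alpha=W_ke_x$, and $\hat g$ depends on the $d-1$ indices other than $i_k$. Computing $\hat g$ takes $O(m^{d-2})$ one-dimensional transforms. With $\beta=V_l^\top e_y$, we next need

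$$\sum_{i_l}\frac{\beta(i_l)\,\alpha(i_k)\,\hat g}{\lambda_{1,i_1}+\dots+\lambda_{d,i_d}} \tag{4.6}$$

for all values of the remaining indices. These are Cauchy sums with sources $-\lambda_{l,i_l}$.

- If $l\ne k$, fix the $d-2$ indices other than $i_k$ and $i_l$. The weights $\beta(i_l)\hat g$ do not depend on $i_k$. One Cauchy sum at no more than $m$ points, followed by multiplication by $\alpha(i_k)$, gives (4.6).
- If $l=k$, the weights are $\beta(i_k)\alpha(i_k)$, and $\hat g$ can be taken out of the sum. There are at most $m^{d-1}$ evaluation points, which we treat in groups of $m$.

In both cases we use Lemma 4 at most $m^{d-2}$ times, with the separation supplied by (4.4). A further $O(m^{d-2})$ transforms with the matrices $V_{k'}$, $k'\ne l$, give the values on the output face.

All intermediate quantities and error amplification factors are at most $2^{O(hB)}$, so $P$-bit operations give the required accuracy when $C_4$ is large. Their number is $O(hm^{d-2}m^{1.98})$, and each costs $O((P/b)^2)=O((j+1)^8)$ operations. The total is $O\bigl((j+1)^92^{j(d-0.02)}\bigr)$. ∎

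## 5. Extensions

### 5.1. Arbitrary tolerances

Spectral methods can call for tolerances as small as $e^{-cn}$, and the bound on the setup in Theorem 1 is then no longer of lower order. When the coefficients are short integers, this is avoided by refinement with exact residuals, as in Wan (2006).

**Theorem 2.** Fix $d\ge2$, $w$ and $a>0$. Let $A_k$ and $N_k$ have bandwidth $w$ and Gaussian integer entries of modulus at most $n^a$. Suppose that $\|\mathcal L^{-1}\|\le n^a$ and $\|F\|\le n^a$. For every $0<\epsilon<1$, with probability at least $1-1/n$, the solution of (2.1) can be computed to within $\epsilon$ in

$$O\Bigl(n^d\Bigl(1+\frac{\log(1/\epsilon)}{\log n}\Bigr)\Bigr) \tag{5.1}$$

operations on words of $O(\log n)$ bits, including the setup. The constant depends only on $d$, $w$ and $a$.

The bound (5.1) is the number of words in the output. Digits are read and written sequentially, so no long addresses are needed.

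*Proof.* Let $D=2^{\lceil\log_2n\rceil}$. Write $F=\sum_{i\ge0}D^{-i}F_i$ with Gaussian integer arrays $F_i$ of norm $n^{O(1)}$, and put $R_0=F_0$. Given $R_i$, find a Gaussian integer array $Y_i$ whose entries are within one of those of $\mathcal L^{-1}R_i$. Then compute exactly

$$R_{i+1}=D(R_i-\mathcal LY_i)+F_{i+1}.$$

Since $\|R_i-\mathcal LY_i\|\le\|\mathcal L\|n^{d/2}$, the arrays $R_i$ and $Y_i$ have norm $n^{O(1)}$, uniformly in $i$.

After scaling, each $Y_i$ is obtained by rounding the output of Theorem 1 at a tolerance $n^{-O(1)}$. Thus $b=O(\log n)$, and each step costs $O(n^d)$. One setup serves all steps and costs $n\log^{O(1)}n=O(n^d)$. By induction,

$$\sum_{i\le L}D^{-i}F_i-\mathcal L\sum_{i\le L}D^{-i}Y_i=D^{-L}(R_L-\mathcal LY_L).$$

So $\sum_{i\le L}D^{-i}Y_i$ has error at most $n^{O(1)}D^{-L}$, and $L=O(1+\log(1/\epsilon)/\log n)$ steps suffice. One sweep of carries puts the result in binary form. ∎

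### 5.2. Poisson, heat and transport equations

Consider $Lu=\sum_{k=1}^dL_ku=f$ on $[-1,1]^d$, where each direction is of one of two kinds.

- **Order $\ell_k=2$.** Here $L_k=-\partial_k^2$ and $u=0$ at $x_k=\pm1$. The basis is $T_i-T_{i+2}$, $0\le i<n$.
- **Order $\ell_k=1$.** Here $L_k=\partial_k$ and $u=0$ at $x_k=-1$. The basis is $T_i+T_{i+1}$, $0\le i<n$.

This includes the Poisson equation and the space–time heat and transport equations. The US discretization is (2.1), where $A_k$ and $N_k$ are the leading $n\times n$ sections of $(-1)^{\ell_k-1}\mathcal D_{\ell_k}\mathcal T$ and $\mathcal S_{\ell_k-1}\cdots\mathcal S_0\mathcal T$.

**Corollary 1.** Fix $d\ge2$. For these equations the US system is nonsingular. Suppose that the array of Chebyshev coefficients of $f$ is given and has norm at most one. Then, for every $0<\epsilon<1$ and with probability at least $1-1/n$, the Chebyshev coefficients of the discrete solution can be computed to within $\epsilon$ at the cost (5.1).

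*Proof.* We first show that $\|\mathcal L^{-1}\|\le n^{O(1)}$, using weighted energy identities of the classical kind (Gottlieb & Orszag, 1977). Let $u$ have coefficient array $X$. Then $\mathcal LX$ lists the leading $n^d$ coefficients of $Lu$ in the tensor product basis of the $C^{(\ell_k)}$. This basis is orthogonal for the weight $\mu=\prod_k(1-x_k^2)^{\ell_k-1/2}$.

Let $v$ be obtained by dividing $u$ by $1-x_k^2$ in each direction of order two, and by $1+x_k$ in each direction of order one. Then $v$ has degree less than $n$ in each variable. Moreover $\bar v\mu=\bar u\prod_k\omega_k$, where $\omega_k=(1-x_k^2)^{1/2}$ or $\omega_k=\bigl((1-x_k)/(1+x_k)\bigr)^{1/2}$, respectively.

The first of these weights satisfies $\omega''\le-\omega$, and the second satisfies $\omega'\le-\omega$. Integration by parts in one variable has no boundary terms and gives, in the two cases,

$$\operatorname{Re}\int-u''\bar u\,\omega=\int|u'|^2\omega-\frac12\int|u|^2\omega'',\qquad \operatorname{Re}\int u'\bar u\,\omega=-\frac12\int|u|^2\omega' .$$

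Both are at least $\frac12\int|u|^2\omega$. Therefore

$$\frac12\int|u|^2\prod_k\omega_k\le\operatorname{Re}\int(Lu)\,\bar v\,\mu\le n^{O(1)}\|\mathcal LX\|\,\|v\|_{L^2(\mu)} .$$

The last inequality holds because only the leading $n^d$ coefficients of $Lu$ contribute.

By Markov's inequality for polynomials, the maximum norm, the Chebyshev coefficient norm and these weighted norms are equivalent up to powers of $n$. The same inequality gives $\max|v|\le n^{O(1)}\max|u|$. The leading section of $\mathcal T$ has an inverse with entries in $\{0,\pm1\}$, so $\|X\|$ is equivalent to these norms of $u$ in the same sense. Hence $\|X\|\le n^{O(1)}\|\mathcal LX\|$.

The entries of $\mathcal D_\ell$, $\mathcal T$ and $2\mathcal S_0$ are integers. The nonzero entries in row $i\ge0$ of $\mathcal S_1$ are $1/(i+1)$ and $-1/(i+3)$. Multiplying row $i$ of both $A_k$ and $N_k$ by $2(i+1)(i+3)$ therefore gives an equivalent system to which Theorem 2 applies. Forming its right-hand side and returning to the Chebyshev basis are multiplications by banded matrices of short integers, and they fit within (5.1). ∎

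## 6. Concluding remarks

After a one-dimensional setup, a nonsingular banded Sylvester equation in any fixed dimension can be solved for the price of a bounded number of residuals. Smoothness, normality, and real or separated spectra are all unnecessary. The tolerance and the conditioning enter only through the word length and the setup.

The result has three limitations. The constant produced by the proof is far too large for computation, mainly because of the small saving in Lemma 4, and no numerical experiments were made. The setup is randomized and needs a bound on $\|\mathcal L^{-1}\|$, which we have supplied only for the equations of Section 5.2. Finally, two-dimensional operators of splitting rank three or more, such as the clamped biharmonic operator, are not covered, because their boxes cannot in general be diagonalized one direction at a time.
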